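# A Short Proof of Underinvestment in Electric Vehicle Charging Stations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Li and Tong modeled electric vehicles (EVs) and charging stations as a two-sided market. They concluded that a monopolist investor builds fewer stations than a planner who chooses sites but not prices. We give a short proof, by Jensen's inequality and revealed preference, that covers both of their preference distributions at once. With equal building costs, the planner builds strictly more stations whenever the investor's network is not itself socially optimal. This exception is missing from the original statement, and examples show that it is needed. We rule it out for large networks when site qualities lie between fixed positive bounds and one more station, nearly as good as the last one built, is affordable. The same method gives the logarithmic growth of the markup and, for large networks with equal building costs, the optimality of greedy site selection.

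## 1. Introduction

Drivers are more willing to buy an EV where charging is easy, and charging stations pay only where there are EVs. Li et al. (2017) found both effects in United States data. Yu, Li and Tong (2015), cited below as YLT, studied them in a sequential game. An investor chooses stations and charging prices, and consumers then choose vehicles.

The main conclusion of YLT, their Theorem 5, compares the investor's set of stations $\mathcal C^*$ with a social planner's set $\mathcal C^{**}$. It asserts that $|\mathcal C^{**}|>|\mathcal C^*|$ when $|\mathcal C^*|$ is large.

Their proof differentiates the pricing condition implicitly and estimates the second derivative of the optimal profit. It then treats the number of stations as continuous and compares the points where marginal curves cross. It assumes equal building costs and ends with a weak inequality. For the second of the two preference distributions it refers to Yu, Li and Tong (2014).

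### 1.1. Summary of results

Our proof has three steps.

1. Jensen's inequality reduces a set of stations to its total quality, and a price vector to one number that determines consumer surplus (Theorem 1).
2. Comparing two optimal choices shows that profit and consumer surplus are both nondecreasing in total quality (Lemma 1).
3. A planner gives up net profit only to gain consumer surplus. This requires more quality, which brings more operating profit. The planner must therefore spend more on building (Theorem 4, part 1).

These steps need no asymptotics, no concavity of the optimal profit and no continuous relaxation. They apply to networks of any size and to arbitrary building costs.

Read literally, the strict inequality of YLT is false, as Section 5 shows. With equal building costs, we determine exactly when it holds: it holds for every planner's optimum if and only if $\mathcal C^*$ is not itself socially optimal. Part 2 of Theorem 4 verifies this for large networks with bounded site qualities, provided that another station is affordable and quality does not drop abruptly at the next site.

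The same method proves the two asymptotic results on which YLT's argument rests. These concern the markup (Theorem 2) and, for equal building costs, the greedy algorithm (Theorem 3). Theorem 2 also corrects their limit for uniform preferences.

### 1.2. Related works and organization

The ingredients are known. Equal markups and a reduction to one variable are standard in logit pricing; see Li and Huh (2011) and Gallego and Wang (2014). The closest method is that of Nocke and Schutz (2018), who summarize a firm's products by one number under logit and nested logit demand and derive monotone comparative statics. Letting a firm choose the utility it offers, with prices optimized for that utility, is the approach of Armstrong and Vickers (2001). Our comparison of optimal choices is the increasing-differences argument of Topkis (1978) and Milgrom and Shannon (1994). The use of log-concavity in pricing follows Caplin and Nalebuff (1991).

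The gap between a monopolist's and a planner's return to quality is the subject of Spence (1975). Anderson and de Palma (1992) showed that firms in a nested logit oligopoly offer too few products. The model, the quality index and the greedy algorithm below are due to YLT. Our contribution is the short proof for their model and the conditions for strict inequality. We know of no proof of their theorem other than their own.

Sections 2 and 3 describe the game and consumer demand. Section 4 contains the main argument, and Section 5 the counterexamples. The statements about large networks are proved in the appendices.

## 2. A Sequential Game Model

### 2.1. The investor's decision model

There are finitely many candidate sites. Site $i$ has a favorability rating $f_i$, a marginal cost $c_i$ and a building cost $F_i>0$, which includes forgone interest. A set $\mathcal C$ of sites, possibly empty, is *feasible* if $F(\mathcal C)=\sum_{i\in\mathcal C}F_i$ is at most the budget $B$.

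The investor chooses a feasible set and real prices $\rho_i$. Let $\eta$ be the EV market share and $P_i$ the fraction of EV owners who use station $i$. The operating profit is
$$\eta\sum_{i\in\mathcal C}P_i(\rho_i-c_i).$$
Write $\Pi$ for its maximum over prices. The investor maximizes $S_I=\Pi-F(\mathcal C)$.

### 2.2. The consumer's decision model

An EV owner charges at a station in $\mathcal C$ or at home, which is option $0$ and has a fixed price $\rho_0$. Option $i$ gives utility $U_i=\alpha_1f_i-\alpha\rho_i+\epsilon_i$. The $\epsilon_i$ are independent standard type I extreme value variables. An EV and a gasoline vehicle give utilities
$$V_E=\beta\,\mathbb E\max_iU_i+a_E+\epsilon_E,\qquad V_G=a_G+\epsilon_G .$$
Here $\alpha,\beta>0$ are YLT's $\alpha_2,\beta_1$. The constants $a_E,a_G$ collect vehicle prices and other fixed terms.

There are two cases. In the *extreme value case*, $\epsilon_E$ and $\epsilon_G$ are independent standard type I extreme value variables. In the *uniform case*, $\epsilon_E$ is uniform on $[0,1]$ and $\epsilon_G=1-\epsilon_E$. All theorems below hold in both cases.

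Consumer surplus is $S_C=\mathbb E\max\{V_E,V_G\}$. The planner chooses a feasible set to maximize $S_I+S_C$, with prices still set by the investor.

## 3. Consumer Decisions

Put
$$q_i=e^{\alpha_1f_i-\alpha\rho_i},\qquad \kappa=\sum_{i\in\mathcal C}q_i,\qquad q=q_0+\kappa .$$
The logit formulas (McFadden, 1974) give $P_i=q_i/q$ and $\mathbb E\max_iU_i=\ln q+\text{const}$. Thus $V_E-V_G=\beta\ln q-\ln C+\epsilon_E-\epsilon_G$ for a constant $C>0$. In the two cases,
$$\eta=\frac{q^\beta}{q^\beta+C}\qquad\text{and}\qquad \eta=\left[\frac{1+\beta\ln q-\ln C}{2}\right]_0^1 ,$$
where the brackets denote truncation to $[0,1]$. In both cases $\eta$ is nondecreasing and log-concave as a function of $\ln q$. We call $\alpha,\beta,q_0,C$ the *demand parameters*.

The total demand for public charging is
$$D(\kappa)=\eta\,\kappa/q .$$
It is continuous and nondecreasing, and it is strictly increasing where positive. Also $D(0)=0$, and $D(\kappa)\to1$ as $\kappa\to\infty$.

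Consumer surplus depends on the stations and their prices only through $\kappa$, and is nondecreasing in $\kappa$. More precisely, $dS_C/d\ln q=\beta\eta$, so
$$\frac{dS_C}{d\ln\kappa}=\beta D(\kappa).\tag{1}$$

## 4. Investor Decisions

The *quality* of site $i$ is $v_i=e^{\alpha_1f_i-\alpha c_i}$. The quality of a set is $v=\sum_{i\in\mathcal C}v_i$. We number the sites so that $v_1\ge v_2\ge\cdots$.

### 4.1. Optimal charging price

**Theorem 1** (Charging price). *The optimal operating profit of a nonempty set depends only on its quality, and equals*
$$\Pi(v)=\frac1\alpha\max_{\kappa>0}D(\kappa)\ln\frac v\kappa .\tag{2}$$
*If $D(v)>0$, there is a unique maximizer $\kappa(v)$, and $0<\kappa(v)<v$. The optimal prices are then unique and give every station the markup $r=\alpha^{-1}\ln(v/\kappa(v))$.*

*Proof.* Since $\alpha(\rho_i-c_i)=\ln(v_i/q_i)$, Jensen's inequality bounds the operating profit by
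$$\frac{D(\kappa)}\alpha\sum_{i\in\mathcal C}\frac{q_i}\kappa\ln\frac{v_i}{q_i}\le\frac{D(\kappa)}\alpha\ln\frac v\kappa .$$
Equal markups give equality and can produce any $\kappa>0$. When $D(\kappa)>0$, no other prices give equality.

The right side is continuous, tends to $0$ as $\kappa\to0$, vanishes at $\kappa=v$, and is nonpositive beyond $v$. So the maximum is attained, and (2) follows.

If $D(v)>0$, the maximum is positive and every maximizer lies in $(0,v)$. On this interval put $h=(\kappa/q)\ln(v/\kappa)$. Its derivative
$$\frac{dh}{d\ln q}=\frac{q_0}{q}\ln\frac v\kappa-1\tag{3}$$
is strictly decreasing. Hence the objective $\eta h$ is strictly log-concave in $\ln q$ where it is positive, and the maximizer is unique. ∎

If $D(v)=0$, either nothing is built or optimal prices attract no EV buyers. Profit and consumer surplus are then the same as with no stations. In this case we set $\kappa(v)=0$ and read the objective in (2) as $0$ there.

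**Lemma 1** (Monotonicity). *Let $0\le v<v'$, and put $\kappa=\kappa(v)$ and $\kappa'=\kappa(v')$. Then $\kappa\le\kappa'$ and $\Pi(v)\le\Pi(v')$. The second inequality is strict if $\kappa'>0$. For $v>0$,*
$$D(\kappa)\ln\frac{v'}v\;\le\;\alpha\,[\Pi(v')-\Pi(v)]\;\le\;D(\kappa')\ln\frac{v'}v .\tag{4}$$

*Proof.* The two inequalities in (4) come from using $\kappa$ in problem (2) for $v'$, and $\kappa'$ in problem (2) for $v$.

If $\kappa>0$, then $D(\kappa)>0$. So (4) gives $\Pi(v)<\Pi(v')$ and $D(\kappa)\le D(\kappa')$, whence $\kappa\le\kappa'$. If $\kappa=0$, then $\Pi(v)=0$, and the claims follow because $\Pi(v')$ is positive exactly when $\kappa'$ is. ∎

**Theorem 2** (Growth of the markup). *As $v\to\infty$, we have $\kappa(v)\to\infty$ and $r=\alpha^{-1}\ln v+o(\ln v)$.*

*Proof.* See Appendix A. ∎

In the extreme value case this is Theorem 3(1) of YLT. Their Theorem 3(2) gives a finite limit for $r$ in the uniform case, which is incorrect. Even after every consumer has bought an EV, the investor can hold $\kappa$ fixed and raise the markup as $v$ grows.

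### 4.2. Optimal charging station locations

The greedy algorithm of YLT starts from the empty set and adds sites $1,2,\dots$ in order. It stops when no site remains, or when the next site would exceed the budget or lower $S_I$.

**Theorem 3** (Asymptotic optimality). *Suppose that building costs are equal. There is a number $\hat v$, depending only on the demand parameters, such that the greedy set is optimal for the investor whenever its quality is at least $\hat v$. In particular, if all $v_i\ge\underline v>0$, it is optimal whenever it has more than $\hat v/\underline v$ stations.*

*Proof.* See Appendix B. ∎

### 4.3. Social welfare optimization

**Theorem 4** (Social welfare). *Let $\mathcal C^*$ be any optimal set for the investor and $\mathcal C^{**}$ any optimal set for the planner. Use the same stars for quantities evaluated at these sets.*

1. *For arbitrary building costs, either each of the two sets is optimal for both decision makers, or*
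$$v^{**}>v^*,\qquad F(\mathcal C^{**})>F(\mathcal C^*),\qquad \eta^{**}\ge\eta^* .$$
*In particular, with equal building costs, $|\mathcal C^{**}|>|\mathcal C^*|$ unless $\mathcal C^*$ is itself optimal for the planner.*

2. *Suppose that building costs are equal and $0<\underline v\le v_i\le\bar v$ for all $i$. There is an $M$, depending only on $\underline v$, $\bar v$ and the demand parameters, with the following property. If $N=|\mathcal C^*|>M$, then $|\mathcal C^{**}|\ge N$. Moreover, $|\mathcal C^{**}|>N$ if some set of $N+1$ sites is feasible and*
$$v_{N+1}\ge\Big(1-\frac\theta{\ln N}\Big)v_N,\qquad\text{where }\theta=\frac{\alpha\beta}{2+\beta}.\tag{5}$$

*Proof.* Let $\Delta$ denote the value at $\mathcal C^{**}$ minus the value at $\mathcal C^*$. The two optimality conditions give
$$\Delta S_I\le0\le\Delta S_I+\Delta S_C .$$
Hence $\Delta S_C\ge0$. If $\Delta S_C=0$, then $\Delta S_I=0$, and each set is optimal for both decision makers.

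If $\Delta S_C>0$, then $\kappa^{**}>\kappa^*$, and so $\eta^{**}\ge\eta^*$. Lemma 1 gives $v^{**}>v^*$ and then $\Delta\Pi>0$. Therefore
$$\Delta F=\Delta\Pi-\Delta S_I>0 .$$
This proves part 1. Part 2 is proved in Appendix C. ∎

## 5. Discussions

### 5.1. Scope of the welfare comparison

The exception in part 1 is as small as possible. If $\mathcal C^*$ is optimal for the planner, one may take $\mathcal C^{**}=\mathcal C^*$. The proof uses nothing about the family of feasible sets, so it also applies to YLT's relaxation with divisible stations.

Condition (5) always holds for identical sites. For any list of sites with qualities in $[\underline v,\bar v]$, it fails for only $O(\ln n)$ of the sizes $2\le N\le n$. Indeed, each failure gives $v_{N+1}/v_N<e^{-\theta/\ln n}$, while all successive ratios are at most $1$ and their product is at least $\underline v/\bar v$.

We use YLT's definition of $S_C$ throughout. Their closed form in the uniform case, $\eta^2$ plus a constant, ceases to represent this expectation once $\eta$ is truncated at $1$. Part 1 holds for that closed form too, since it needs only that $S_C$ be nondecreasing in $\kappa$.

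### 5.2. Why the conditions are needed

Each example has $|\mathcal C^*|=N$, where $N$ can be any sufficiently large integer, and violates $|\mathcal C^{**}|>|\mathcal C^*|$.

**No room for another station.** Let all sites have quality $1$ and cost $F$, and let $B=NF$. By Lemma 1, $\Pi(N)>\Pi(n)$ for $n<N$. For small $F$ the investor therefore builds $N$ stations, and the planner cannot build more.

**A drop in quality.** In the uniform case, take $N$ sites of quality $1$ and one of quality $1/2$. Let each cost $F=3/(4\alpha N)$, and let the budget cover them all.

By Theorem 2 and Appendix B, $\Pi$ is eventually concave and $\Pi'(v)\sim1/(\alpha v)$. The last good site thus adds about $1/(\alpha N)>F$ to $\Pi$, and the poor site adds about $1/(2\alpha N)<F$. Since also $\Pi(N)-NF\to\infty$, the investor builds exactly the good sites.

Equation (6) below gives $\ln v=\ln\kappa+1+\kappa/q_0$, so $d\ln\kappa/d\ln v\to0$. By (1), the poor site adds only $o(1/N)$ to $S_C$. The planner therefore does not build all $N+1$ stations.

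**Unequal building costs.** Take $N$ sites of quality $1$ and cost $\varepsilon$. Add one site of quality $w$, with $\kappa(w)>\kappa(N)$, whose cost is the whole budget
$$B=\Pi(w)-\Pi(N)+(N+1)\varepsilon .$$
For small $\varepsilon$ the investor builds all the cheap sites. Building the expensive one instead would lower $S_I$ by $\varepsilon$ and raise $S_C$ by a positive amount independent of $\varepsilon$. For small $\varepsilon$ the planner thus builds a single station.

## 6. Conclusion

Underinvestment in this market follows from the fact that profit and consumer surplus are nondecreasing in the same quality index. Whenever the investor's choice is not socially optimal, the planner buys more quality and spends more on building. With equal building costs, the planner builds more stations.

## Appendix A. Proof of Theorem 2

Write $m=\alpha r=\ln(v/\kappa(v))$. Fix $K$ with $D(K)>0$. For $v\ge K$, Theorem 1 and Lemma 1 give
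$$D(K)\ln\frac vK\le D(\kappa(v))\,m\le m\le\ln v-\ln\kappa(K).$$
Divide by $\ln v$, let $v\to\infty$, and then let $K\to\infty$. We obtain $m/\ln v\to1$ and $D(\kappa(v))\to1$. Since $D(\kappa)\le\kappa/(q_0+\kappa)$, it follows that $\kappa(v)\to\infty$. ∎

We record the first-order condition for the next two proofs. Let $\sigma=d\ln\eta/d\ln q$. In the extreme value case, $\sigma=\beta C/(q^\beta+C)$. In the uniform case, $\sigma=0$ for large $q$.

Choose $\hat v$ so large that, for all $\kappa\ge\kappa(\hat v)$, these formulas hold, $\sigma<1$ and $\kappa\ge1$. On this range $\sigma$ is nonincreasing and $\sigma q^\beta$ is nondecreasing. For $v\ge\hat v$, setting the derivative of $\eta h$ to zero and using (3) gives
$$\frac1m=\frac{q_0+\sigma\kappa}{q}=1-(1-\sigma)\frac\kappa q .\tag{6}$$

## Appendix B. Proof of Theorem 3

Let $v\ge\hat v$. As $v$ grows, $\kappa$ does not decrease. Hence $m$ does not decrease, by (6), and $\eta/q$ does not increase, because $\sigma<1$. Therefore
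$$\frac{D(\kappa(v))}{v}=\frac\eta q\,e^{-m}$$
is nonincreasing. Since $D(\kappa(v))$ is nondecreasing, it must be continuous. Now (4) gives $\alpha\Pi'(v)=D(\kappa(v))/v$, so $\Pi$ is concave on $[\hat v,\infty)$.

Let $F$ be the common building cost and put $T_n=v_1+\dots+v_n$. By Lemma 1, the best net profit from $n$ stations is $J_n=\Pi(T_n)-nF$.

Suppose that the algorithm returns $N$ stations and $T_N\ge\hat v$. Then $J_0\le\dots\le J_N$. Either no larger set is feasible, or $J_{N+1}<J_N$. In the latter case all later increments are negative too, because $\Pi$ is increasing and concave on $[T_N,\infty)$ and the $v_n$ are nonincreasing. So the greedy set is optimal. ∎

## Appendix C. Proof of Theorem 4, part 2

Take $N\ge2$ with $N\underline v\ge\hat v$, and keep the notation $F$ and $T_n$. By Lemma 1, $v^*=T_N$.

In the second alternative of part 1, $|\mathcal C^{**}|>N$. In the first, the two sets have the same $S_C$. They then have the same $\kappa$ by (1), and the same $v=\kappa e^m$ by (6). Since they also have the same $S_I$, their costs and sizes agree. Thus $|\mathcal C^{**}|\ge N$ in either case.

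For strict inequality, part 1 shows that it suffices to find a feasible set with greater welfare than $\mathcal C^*$. We use the first $N+1$ sites. Unprimed quantities refer to $v=T_N$, primed ones to $v'=T_{N+1}$, and $D=D(\kappa)$.

The investor does not gain by dropping a station, so (4) gives
$$\alpha F\le D\ln\frac{T_N}{T_{N-1}}\le D\,\frac{v_N}{T_{N-1}} .\tag{7}$$
Put $L=\ln(v'/v)\ge v_{N+1}/T_{N+1}$ and $\ell=\ln(\kappa'/\kappa)\ge0$. By (4) and (1), the extra station raises $\Pi+S_C$ by an amount
$$G\ge D\,(L/\alpha+\beta\ell).\tag{8}$$

To bound $\ell$ from below, note that (6) gives
$$q^{1+\beta}/m=q_0q^\beta+\kappa\,\sigma q^\beta,$$
which is increasing in $\kappa$. Hence $\ln(m'/m)\le(1+\beta)\ln(q'/q)\le(1+\beta)\ell$. Also $0<m'\le\ln v'$, since $\kappa'\ge1$. Therefore
$$L=\ell+m'-m\le\ell+m'\ln\frac{m'}m\le\ell\,\big(1+(1+\beta)\ln v'\big).\tag{9}$$

The ordering of the sites gives $T_{N-1}/T_{N+1}\ge(N-1)/(N+1)$, and we have $v'\le(N+1)\bar v$. Combining these bounds with (5) and (7)–(9),
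$$\frac GF\ge\Big(1-\frac\theta{\ln N}\Big)\frac{N-1}{N+1}\left(1+\frac{\alpha\beta}{1+(1+\beta)\ln((N+1)\bar v)}\right)
=1+\frac{\frac{\alpha\beta}{1+\beta}-\theta+o(1)}{\ln N}.$$
Since $\theta<\alpha\beta/(1+\beta)$, this exceeds $1$ for all $N$ beyond a threshold that depends only on $\alpha$, $\beta$ and $\bar v$. The extra station then raises welfare. ∎

## References

Anderson, S. P., de Palma, A., 1992. Multiproduct firms: a nested logit approach. *Journal of Industrial Economics* 40, 261–276.

Armstrong, M., Vickers, J., 2001. Competitive price discrimination. *RAND Journal of Economics* 32, 579–605.

Caplin, A., Nalebuff, B., 1991. Aggregation and imperfect competition: on the existence of equilibrium. *Econometrica* 59, 25–59.

Gallego, G., Wang, R., 2014. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* 62, 450–461.

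Li, H., Huh, W. T., 2011. Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. *Manufacturing & Service Operations Management* 13, 549–563.

Li, S., Tong, L., Xing, J., Zhou, Y., 2017. The market for electric vehicles: indirect network effects and policy design. *Journal of the Association of Environmental and Resource Economists* 4, 89–133.

McFadden, D., 1974. Conditional logit analysis of qualitative choice behavior. In: Zarembka, P. (Ed.), *Frontiers in Econometrics*. Academic Press, 105–142.

Milgrom, P., Shannon, C., 1994. Monotone comparative statics. *Econometrica* 62, 157–180.

Nocke, V., Schutz, N., 2018. Multiproduct-firm oligopoly: an aggregative games approach. *Econometrica* 86, 523–557.

Spence, A. M., 1975. Monopoly, quality, and regulation. *Bell Journal of Economics* 6, 417–429.

Topkis, D. M., 1978. Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

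Yu, Z., Li, S., Tong, L., 2014. On market dynamics of electric vehicle diffusion. In: *Proceedings of the 52nd Annual Allerton Conference on Communication, Control, and Computing*.

Yu, Z., Li, S., Tong, L., 2015. Market dynamics and indirect network effects in electric vehicle diffusion. arXiv:1502.03840.
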